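# ANALYTIC CENTER ESTIMATION VERSUS LEAST SQUARES: A SHARP SLACK THRESHOLD UNDER SYMMETRIC NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Interior point filters estimate a parameter vector by the analytic center of a region defined by an error threshold and a convex constraint. We ask how far the threshold may be relaxed if the center is never to be worse than least squares. The inputs are fixed, the true parameter satisfies the constraint, and accuracy is measured by expected prediction error. For white symmetric noise, we prove that any deterministic slack up to the noise variance is safe, at every sample size and for the logarithmic barrier of any concave constraint function. The constant is sharp, even for norm balls, and symmetry cannot be dropped. For spherically symmetric noise, a slack computed from the residuals gives the same guarantee without knowledge of the variance. For white Gaussian noise, full-rank inputs and a class of compact constraints that includes balls, every sufficiently small slack also strictly improves on constrained least squares.

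## 1. INTRODUCTION

We observe the outputs of a linear system

$$y_i=\mathbf x_i^T\mathbf w_*+v_i,\qquad i=1,\dots,n.$$

The inputs $\mathbf x_i\in\Re^M$ are deterministic and not all zero, $v_i$ is noise, and $\mathbf w_*$ is known to lie in a convex set $K$. For a forgetting factor $0<\lambda\le1$, put

$$\mathcal F_n(\mathbf w)=\sum_{i=1}^n\lambda^{n-i}(y_i-\mathbf x_i^T\mathbf w)^2,$$

$$\mathbf R_{xx}(n)=\sum_{i=1}^n\lambda^{n-i}\mathbf x_i\mathbf x_i^T,\qquad \mathbf p_{xy}(n)=\sum_{i=1}^n\lambda^{n-i}\mathbf x_iy_i.$$

Let $\hat{\mathbf w}_{LS}$ be any unconstrained minimizer of $\mathcal F_n$. We judge an estimate by its *risk*, the expected prediction error

$$J(\hat{\mathbf w})=E\big[(\hat{\mathbf w}-\mathbf w_*)^T\mathbf R_{xx}(n)(\hat{\mathbf w}-\mathbf w_*)\big].\tag{1.1}$$

Afkhamie and Luo [1] replace $\hat{\mathbf w}_{LS}$ by the analytic center of the set where $\mathcal F_n\le\tau_n^2$ and $\|\mathbf w\|\le R$. They report the asymptotic rate of least squares and a better simulated transient, and the convergence analysis is continued in [2, 3]. The center is biased, however, because the barrier pushes it inward even when $\mathbf w_*$ lies on the boundary. We therefore ask: *for which thresholds is the analytic center at least as accurate as least squares, for every $n$ and every $\mathbf w_*\in K$?*

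The closest earlier results come from restricted parameter estimation. Constrained least squares is never worse than $\hat{\mathbf w}_{LS}$, because it is a projection onto a convex set containing the truth. That argument does not apply to estimates that stay in the interior. For those, the strongest general result we know is Hartigan's theorem [4], which extends work of Katz [5]: under white Gaussian noise of known variance, the posterior mean for the uniform prior on a convex set is never worse than the unrestricted estimate. Non-Gaussian versions for a scalar parameter appear in [6, 7]. The risk of another early-stopped optimization method, mirror descent, is bounded up to constant factors in [8].

Section 2 indexes analytic centers by their slack $s=\tau_n^2-\mathcal F_n$. Section 3 proves that a deterministic slack $s\le\sigma^2$ is safe when $\lambda=1$ and the noise is white and symmetric with variance $\sigma^2$. This gives the conclusion of Hartigan's theorem for all such noise laws at once, using an estimate computed by convex optimization rather than integration. The same theorem covers colored noise and forgetting. Section 3 also treats unknown variance (for spherical noise) and the comparison with constrained least squares (for Gaussian noise). Section 4 shows that the threshold is sharp.

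## 2. THE ALGORITHM

We describe the constraint by a concave function $g\ge0$ on $K$. The case of [1] is $g(\mathbf w)=R^2-\|\mathbf w\|^2$ on the ball of radius $R$. An analytic center of

$$\Omega_n=\{\mathbf w\in K\mid\mathcal F_n(\mathbf w)\le\tau_n^2\}$$

is a minimizer of

$$\phi_n(\mathbf w)=-\log(\tau_n^2-\mathcal F_n(\mathbf w))-\log g(\mathbf w).$$

At a point with slack $s=\tau_n^2-\mathcal F_n(\mathbf w)>0$, the convex functions $-\log(\tau_n^2-\mathcal F_n)$ and $\mathcal F_n/s$ have the same gradient. Hence the analytic centers are exactly the points

$$\mathbf w_n(s)\in\arg\min_{\mathbf w\in K}\{\mathcal F_n(\mathbf w)-s\log g(\mathbf w)\},\qquad s>0,\tag{2.2}$$

with thresholds $\tau_n^2=\mathcal F_n(\mathbf w_n(s))+s$. We write $\mathbf w_n(0)$ for the constrained least-squares estimate.

General barriers fit this form. If $B$ is a $\nu$-self-concordant barrier for $K$ [9], then $\nabla B\nabla B^T\preceq\nu\nabla^2B$, which says that $g=e^{-B/\nu}$ is concave. The minimizer of $\mathcal F_n+\mu B$ is then $\mathbf w_n(\nu\mu)$.

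For the ball, the filter runs as follows.

**Step 1: Initialization.** Start with $\mathbf R_{xx}(0)$, $\mathbf p_{xy}(0)$ and the output energy $Y_0$ equal to zero.

**Step 2: Updating.** Multiply these three quantities by $\lambda$ and add $\mathbf x_n\mathbf x_n^T$, $\mathbf x_ny_n$ and $y_n^2$, respectively. If the noise level $\sigma^2$ of Condition 2 below is known, choose a deterministic $s_n\in(0,\sigma^2]$. If it is unknown and $\lambda=1$, let $m$ be the rank of $\mathbf R_{xx}(n)$ and set

$$s_n=\frac{\mathcal F_n(\hat{\mathbf w}_{LS})}{n-m+2}=\frac{Y_n-\mathbf p_{xy}^T(n)\mathbf R_{xx}^{+}(n)\mathbf p_{xy}(n)}{n-m+2},\tag{2.3}$$

where $+$ denotes the pseudoinverse.

**Step 3: Centering.** If $s_n=0$, return $\mathbf w_n(0)$. Otherwise return the vector $\mathbf w$ determined by

$$\mathbf w=(\mathbf R_{xx}(n)+\alpha\mathbf I)^{-1}\mathbf p_{xy}(n),\qquad\alpha(R^2-\|\mathbf w\|^2)=s_n,\qquad\alpha>0.\qquad\square$$

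Each sample requires one $M\times M$ eigendecomposition and one scalar root, whatever the value of $n$. Prescribing the slack instead of the threshold is an idea taken from [1]. There the slack depends on the gradient at the previous iterate. Our theorems concern exact centers with the slacks of Step 2, and do not cover that rule.

## 3. RISK ANALYSIS

We use two conditions.

**Condition 1 Convex Constraint.** *$K$ is closed and convex and contains $\mathbf w_*$. The function $g:K\to[0,\infty)$ is continuous, concave and not identically zero. Either $K$ is bounded or $\mathbf R_{xx}(n)$ is nonsingular.*

**Condition 2 Symmetric Noise.** *The vector $\mathbf v=(v_1,\dots,v_n)$ has finite second moments and the same law as $-\mathbf v$. The number $\sigma>0$ satisfies*

$$\operatorname{Cov}(\mathbf p_{xy}(n))\succeq\sigma^2\mathbf R_{xx}(n).$$

Condition 1 ensures that the minimum in (2.2) is attained, and we assume it from now on. For $\lambda=1$, the inequality in Condition 2 holds whenever $\operatorname{Cov}(\mathbf v)\succeq\sigma^2\mathbf I$. The noise samples need not be independent or have a density.

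Let $\mathbf A$ have rows $\lambda^{(n-i)/2}\mathbf x_i^T$, and let $V$ be its range. Let $\boldsymbol\xi$ be the orthogonal projection of $(\lambda^{(n-i)/2}v_i)_{i\le n}$ onto $V$, and put $\mathbf z(\mathbf w)=\mathbf A(\mathbf w-\mathbf w_*)$. Then

$$\mathcal F_n(\mathbf w)=\mathcal F_n(\hat{\mathbf w}_{LS})+\|\boldsymbol\xi-\mathbf z(\mathbf w)\|^2,\qquad J(\hat{\mathbf w})=E\|\mathbf z(\hat{\mathbf w})\|^2,$$

and $\mathbf z(\hat{\mathbf w}_{LS})=\boldsymbol\xi$. The next three lemmas are deterministic and hold for every $\boldsymbol\xi\in V$.

**Lemma 1** *Let $s>0$ and let $\mathbf w$ minimize $\|\boldsymbol\xi-\mathbf z(\cdot)\|^2-s\log g$ over $K$. Put $\mathbf z=\mathbf z(\mathbf w)$ and $\mathbf u=\boldsymbol\xi-\mathbf z$. Then, for all $\mathbf w'\in K$,*

$$0\le\frac{g(\mathbf w')}{g(\mathbf w)}\le1-\frac2s\langle\mathbf u,\mathbf z(\mathbf w')-\mathbf z\rangle.\tag{3.4}$$

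*If $\mathbf z',\mathbf u'$ arise in the same way from $s',\boldsymbol\xi'$, then*

$$\langle\mathbf u'/s'-\mathbf u/s,\ \mathbf z'-\mathbf z\rangle\ge0.\tag{3.5}$$

*Proof.* The minimum is finite, so $g(\mathbf w)>0$. By concavity, moving to $\mathbf w+\epsilon(\mathbf w'-\mathbf w)$ changes the objective by at most

$$-2\epsilon\langle\mathbf u,\mathbf z(\mathbf w')-\mathbf z\rangle-s\epsilon\Big(\frac{g(\mathbf w')}{g(\mathbf w)}-1\Big)+O(\epsilon^2).$$

The change is nonnegative, which gives (3.4). For (3.5), test each minimizer against the other in (3.4), add, and use $\gamma+1/\gamma\ge2$ for $\gamma>0$. $\square$

Taking $s'=s$ in (3.5) shows that $\mathbf z$ is a uniquely determined, 1-Lipschitz function of $\boldsymbol\xi$. Call it $Z_s(\boldsymbol\xi)$. Convexity of $\mathcal F_n$ and (3.4) also give the usual duality gap bound

$$0\le\mathcal F_n(\mathbf w_n(s))-\mathcal F_n(\mathbf w_n(0))\le s.\tag{3.6}$$

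We will compare every center with one reference point: the center for noise-free data at *one quarter* of the slack. Define

$$c(s)=\frac8s\|Z_{s/4}(\mathbf 0)\|^2,\qquad q(s)=\frac{16\,c(s)}{D(c(s))},$$

where

$$D(c)=32c+3(1-c)(1+c)^2=3+35c-3c^2-3c^3.$$

Applying (3.4) at the reference point with $\mathbf w'=\mathbf w_*$ gives $c(s)\le1$. Therefore $0\le q(s)\le\frac12$.

**Lemma 2** *For each $s>0$ there is a unit vector $\mathbf e\in V$ such that, for all $\boldsymbol\xi\in V$,*

$$\frac{\|Z_s(\boldsymbol\xi)\|^2+\|Z_s(-\boldsymbol\xi)\|^2}{2}\le\|\boldsymbol\xi\|^2+q(s)\big(s-\langle\mathbf e,\boldsymbol\xi\rangle^2\big).\tag{3.7}$$

*Proof.* Multiplying $\mathbf A$ and $\boldsymbol\xi$ by $\sqrt{2/s}$ reduces the claim to $s=2$ and leaves $c=c(s)$ and $q=q(s)$ unchanged. Let $\mathbf w^\circ$ be the reference center. Write $\mathbf z(\mathbf w^\circ)=-d\,\mathbf e$, where $d\ge0$ and $\mathbf e\in V$ is a unit vector, arbitrary if $d=0$. Then $c=4d^2$.

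*(a) A bound for one sign.* Take $\mathbf w,\mathbf z,\mathbf u$ as in Lemma 1, and put

$$\zeta=\langle\mathbf e,\boldsymbol\xi\rangle,\quad u_1=\langle\mathbf e,\mathbf u\rangle,\quad\rho=1+\langle\mathbf u,\mathbf z\rangle,\quad G(\boldsymbol\xi)=\|\mathbf u\|^2+2\rho.$$

Since $\|\mathbf z\|^2-\|\boldsymbol\xi\|^2=2-G(\boldsymbol\xi)$, we must prove

$$G(\boldsymbol\xi)+G(-\boldsymbol\xi)\ge4-4q+2q\zeta^2.\tag{3.8}$$

Let $\gamma=g(\mathbf w)/g(\mathbf w^\circ)>0$. Use (3.4) three times: at $\mathbf w$ against $\mathbf w_*$, at $\mathbf w$ against $\mathbf w^\circ$, and at $\mathbf w^\circ$ against $\mathbf w$. This gives

$$\rho\ge0,\qquad\frac1\gamma\le\rho+du_1,\qquad\gamma\le1-c-4d(\zeta-u_1).$$

Set $P=1/(1+c)$. For every $t>0$ we have $1/\gamma+P^2t^2\gamma\ge2Pt$, and so

$$\rho\ge2Pt-P^2t^2(1-c-4d\zeta)-d(1+4P^2t^2)u_1.$$

Let $S=t+1/t\ge2$. Because $\rho\ge0$, we have $G(\boldsymbol\xi)\ge u_1^2+4\rho/S$. Substituting the bound on $\rho$ and minimizing over $u_1$ yields

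$$G(\boldsymbol\xi)\ge\frac{8Pt}S-\frac{4P^2t^2}S(1-c-4d\zeta)-\frac{c(1+4P^2t^2)^2}{S^2}.\tag{3.9}$$

*(b) Pairing the signs.* Add (3.9) for $(\boldsymbol\xi,t)$ and for $(-\boldsymbol\xi,1/t)$. With $T=t-1/t$ we have

$$S^2=T^2+4,\quad t^2+t^{-2}=S^2-2,\quad t^2-t^{-2}=ST,\quad t^4+t^{-4}=S^2T^2+2.$$

Hence

$$\begin{aligned}G(\boldsymbol\xi)+G(-\boldsymbol\xi)\ge{}&8P-4P^2(1-c)\Big(S-\frac2S\Big)+16P^2d\zeta T\\&-8cP^2-16cP^4T^2-\frac{2c(1-4P^2)^2}{S^2}.\end{aligned}$$

In the last term use $S^2\ge4$. In the second use

$$1+\frac38T^2-\Big(S-\frac2S\Big)=\frac{(S-2)^2(3S+4)}{8S}\ge0.$$

Collecting terms gives

$$G(\boldsymbol\xi)+G(-\boldsymbol\xi)\ge4-C_0+16P^2d\zeta T-\tfrac12P^4D(c)\,T^2,$$

where $C_0=4(1-P)^2+c/2+8cP^4$. As $t$ ranges over $(0,\infty)$, $T$ takes every real value. For $T=16d\zeta/(P^2D(c))$, the last two terms sum to $32c\zeta^2/D(c)=2q\zeta^2$.

*(c) The constant term.* It remains to show $C_0\le4q$. Since $4(1-P)^2=4c^2/(1+c)^2\le c$, it suffices to prove

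$$\frac32+\frac8{(1+c)^4}\le\frac{64}{D(c)},\qquad0\le c\le1.$$

This follows from the identity

$$\begin{aligned}&128(1+c)^4-D(c)\big(3(1+c)^4+16\big)\\&\qquad=(1-c)\Big[(71-118c+233c^2)+c^3(172-39c-54c^2-9c^3)\Big].\end{aligned}$$

The quadratic in the bracket is positive because its discriminant is negative. The factor multiplying $c^3$ is at least $70$ on $[0,1]$. This proves (3.8). $\square$

The direction $\mathbf e$ in Lemma 2 does not depend on the noise. This is why a single noise variance pays for the bias of the barrier in any dimension. For a random slack we also need to know how $q$ varies.

**Lemma 3** *The function $q(s)/s$ is nonincreasing on $(0,\infty)$.*

*Proof.* Let $s<s'$, and let $d,d'$ be the norms of $Z_{s/4}(\mathbf 0)$ and $Z_{s'/4}(\mathbf 0)$. By (3.5) and the Cauchy–Schwarz inequality,

$$(d'-d)(d'/s'-d/s)\le0.$$

So $d'/s'\le d/s$ if $d'>d$, and the same is immediate if $d'\le d$. Thus $c(s')/s'\le c(s)/s$.

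Both $D(c)$ and $c/D(c)$ are increasing on $[0,1]$. If $c(s')\le c(s)$, then $q(s')\le q(s)$ and the claim follows. Otherwise $D(c(s'))\ge D(c(s))$, and the claim follows from $q(s)/s=16(c(s)/s)/D(c(s))$. $\square$

**Theorem 1** *Under Conditions 1 and 2, every deterministic $s>0$ satisfies*

$$J(\mathbf w_n(s))\le J(\hat{\mathbf w}_{LS})+q(s)(s-\sigma^2),\qquad0\le q(s)\le\tfrac12.$$

*In particular, if $s\le\sigma^2$, then $J(\mathbf w_n(s))\le J(\hat{\mathbf w}_{LS})$ for every $\mathbf w_*\in K$.*

*Proof.* By symmetry, the left side of (3.7) has expectation $J(\mathbf w_n(s))$. Write $\mathbf e=\mathbf A\mathbf a$, so that $\mathbf a^T\mathbf R_{xx}(n)\mathbf a=1$. Then

$$E\langle\mathbf e,\boldsymbol\xi\rangle^2=\mathbf a^T\operatorname{Cov}(\mathbf p_{xy}(n))\,\mathbf a\ge\sigma^2.$$

Taking expectations in (3.7) finishes the proof. $\square$

For a $\nu$-self-concordant barrier with weight $\mu$, the condition reads $\nu\mu\le\sigma^2$. In view of (3.6), this is a stopping rule: a point of the central path is safe once its duality gap bound is at most one noise variance.

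We next remove the need to know $\sigma$. The divisor $n-m+2$ in (2.3) is the one used in James–Stein estimation [10], where it is known to work for all spherical laws [11].

**Theorem 2** *Assume Condition 1 and $\lambda=1$. Let $\mathbf v$ be spherically symmetric with finite second moments, for instance white Gaussian. Then the slack (2.3) satisfies $J(\mathbf w_n(s_n))\le J(\hat{\mathbf w}_{LS})$ for every $\mathbf w_*\in K$.*

*Proof.* If $n=m$ or $\mathbf v=\mathbf 0$, then $s_n=0$. In that case $\mathbf z(\mathbf w_n(0))$ is the projection of $\boldsymbol\xi$ onto a convex set containing $\mathbf 0$, so its norm is at most $\|\boldsymbol\xi\|$.

Otherwise put $k=n-m$ and condition on $\|\mathbf v\|^2=L>0$. The ratio $b=\mathcal F_n(\hat{\mathbf w}_{LS})/L$ has the Beta$(k/2,m/2)$ law. Given $b$, the slack is $s_n=Lb/(k+2)$, and $\boldsymbol\xi$ is uniform on the sphere of squared radius $L(1-b)$ in $V$. By Lemma 2, the conditional excess risk is at most $q(s_n)h$, where

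$$h=L\Big(\frac b{k+2}-\frac{1-b}m\Big).$$

For fixed $L$, $h$ is an increasing function of $s_n$ that vanishes at some $s_*>0$. On both sides of $s_*$, Lemma 3 gives

$$q(s_n)h\le\frac{q(s_*)}{s_*}\,s_nh.$$

Finally, $E[s_nh\mid L]=0$, because

$$Eb^2=\frac{k(k+2)}{n(n+2)},\qquad E[b(1-b)]=\frac{km}{n(n+2)}.\qquad\square$$

The last theorem compares the central path with its own endpoint. Charras and van Eeden [12] showed that estimates taking values on the boundary can often be improved by moving them inward. We show that the barrier itself makes such an improvement, and we find its leading term.

**Theorem 3** *Assume Condition 1, $\lambda=1$, white Gaussian noise of positive variance, and nonsingular $\mathbf R_{xx}(n)$. Let $K$ be compact with nonempty interior, and suppose $g\le C\operatorname{dist}(\cdot,\partial K)$ for some $C$, as holds for the ball. Then, as $s\downarrow0$ and uniformly in $\mathbf w_*\in K$,*

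$$J(\mathbf w_n(s))=J(\mathbf w_n(0))-\Gamma(\mathbf w_*)\,s\log\frac1s+O(s),$$

*where $\inf_K\Gamma>0$. Hence there is $s_0>0$ such that $J(\mathbf w_n(s))<J(\mathbf w_n(0))$ for all $0<s<s_0$ and all $\mathbf w_*\in K$.*

*Proof.* After a linear change of variables and a rescaling of $s$, $J$ and $g$, we may assume $\mathbf R_{xx}(n)=\mathbf I$, unit noise variance, and $\max g=g(\bar{\mathbf w})=1$. Write $\mathbf a=\hat{\mathbf w}_{LS}=\mathbf w_*+\boldsymbol\xi$, with $\boldsymbol\xi$ standard normal in $\Re^M$. Define

$$\Psi_s(\mathbf a)=\min_{\mathbf w\in K}\{\|\mathbf a-\mathbf w\|^2-s\log g(\mathbf w)\},\qquad\Psi_0(\mathbf a)=\operatorname{dist}(\mathbf a,K)^2.$$

These are Moreau envelopes, so they are differentiable with gradient $2\mathbf u_s$, where $\mathbf u_s=\mathbf a-\mathbf w_n(s)$ [13]. Since $K$ is bounded, $\Delta=\Psi_s-\Psi_0$ is Lipschitz. The estimation error is $\boldsymbol\xi-\mathbf u_s$, so Gaussian integration by parts gives

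$$J(\mathbf w_n(s))-J(\mathbf w_n(0))=E\big[\|\mathbf u_s\|^2-\|\mathbf u_0\|^2\big]-E\big[\Delta(\mathbf a)(\|\boldsymbol\xi\|^2-M)\big].\tag{3.10}$$

The first expectation lies in $[0,s]$ by (3.6).

To estimate $\Delta$, let $\ell$ be the diameter of $K$, let $\delta(\cdot)=\operatorname{dist}(\cdot,\partial K)$, and take $s\le1$. Put $r=\delta(\mathbf a)$, which is positive almost surely. Concavity along rays from $\bar{\mathbf w}$ gives $g\ge\delta/\ell$ on $K$. Thus, for $\mathbf a\in K$,

$$0\le\Delta(\mathbf a)\le s\log(\ell/r).$$

For $\mathbf a\notin K$, the supporting hyperplane at $\mathbf w_n(0)$ normal to $\mathbf u_0$ gives $\|\mathbf a-\mathbf w\|^2\ge r^2+2r\delta(\mathbf w)$ on $K$. Hence

$$\Delta(\mathbf a)\ge\min_{t>0}\{2rt-s\log(Ct)\}=s\log\frac1s+s\Big(1+\log\frac{2r}C\Big).$$

In the other direction, $g\ge s$ at the point $(1-s)\mathbf w_n(0)+s\bar{\mathbf w}$, so

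$$\Delta(\mathbf a)\le s\log\frac1s+2sr\ell+s^2\ell^2.$$

Together these bounds give

$$\Big|\Delta(\mathbf a)-s\log\frac1s\cdot1\{\mathbf a\notin K\}\Big|\le C's(1+r+|\log r|).$$

The $\epsilon$-neighborhood of $\partial K$ has volume $O(\epsilon)$, so $|\log r|$ is locally integrable. The Gaussian density of $\mathbf a$, multiplied by $|\|\boldsymbol\xi\|^2-M|$, is at most $C''e^{-\|\mathbf a\|^2/4}$ for all $\mathbf w_*\in K$. Substitution in (3.10) therefore proves the uniform expansion, with

$$\Gamma(\mathbf w_*)=E\big[(\|\boldsymbol\xi\|^2-M)\,1\{\mathbf w_*+\boldsymbol\xi\notin K\}\big].$$

For a unit vector $\omega$, let $\varrho(\omega)=\max\{t\ge0:\mathbf w_*+t\omega\in K\}$. The derivative of $-t^Me^{-t^2/2}$ is $(t^2-M)t^{M-1}e^{-t^2/2}$. Integrating in polar coordinates,

$$\Gamma(\mathbf w_*)=(2\pi)^{-M/2}\int\varrho^Me^{-\varrho^2/2}\,d\omega\ge(2\pi)^{-M/2}e^{-\ell^2/2}M\operatorname{vol}(K)>0.\qquad\square$$

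Unlike the threshold of Theorem 1, the value $s_0$ depends on the constraint and the inputs, and it may be very small.

## 4. EXAMPLES

Three closed-form examples test the assumptions of Theorem 1. In all of them $\lambda=1$.

**Example 1: The threshold is sharp for balls.** Fix $s>0$, any inputs with $\mathbf R_{xx}(n)$ nonsingular, and any zero-mean noise with covariance $\sigma^2\mathbf I$. Take $g=R^2-\|\mathbf w\|^2$ and $\mathbf w_*=R\mathbf a$ for a fixed unit vector $\mathbf a$. The error $\mathbf h_R=\mathbf w_n(s)-\mathbf w_*$ minimizes

$$H_R(\mathbf h)=\|\boldsymbol\xi-\mathbf A\mathbf h\|^2-s\log\Big(-\mathbf a^T\mathbf h-\frac{\|\mathbf h\|^2}{2R}\Big).$$

As $R\to\infty$, $H_R$ decreases to a strongly convex function $H_\infty$ with minimizer $\mathbf h_\infty$. Since

$$H_\infty(\mathbf h_R)\le H_R(\mathbf h_R)\le H_R(\mathbf h_\infty)\to H_\infty(\mathbf h_\infty),$$

we have $\mathbf h_R\to\mathbf h_\infty$.

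Choose the unit vector $\mathbf e\in V$ for which $\langle\mathbf e,\mathbf A\mathbf h\rangle$ is a positive multiple of $-\mathbf a^T\mathbf h$, and put $\zeta=\langle\mathbf e,\boldsymbol\xi\rangle$. Then $\mathbf A\mathbf h_\infty$ agrees with $\boldsymbol\xi$ orthogonally to $\mathbf e$, and its component along $\mathbf e$ is $(\zeta+\sqrt{\zeta^2+2s})/2$. By (3.4) with $\mathbf w'=\mathbf w_*$, we have $\|\mathbf A\mathbf h_R\|^2\le\|\boldsymbol\xi\|^2+s$. Dominated convergence now gives

$$\lim_{R\to\infty}\big[J(\mathbf w_n(s))-J(\hat{\mathbf w}_{LS})\big]=\frac{s-\sigma^2}2+\frac12E\big[\zeta\sqrt{\zeta^2+2s}\big].\tag{4.11}$$

For symmetric noise the last term vanishes. So, for *each* full-rank input sequence and *each* white symmetric noise law, a fixed slack is safe for all balls and all feasible $\mathbf w_*$ **if and only if $s\le\sigma^2$**. Above the threshold, Theorem 1 and (4.11) show that the supremum of the excess risk is exactly $(s-\sigma^2)/2$.

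**Example 2: Symmetry cannot be dropped.** In Example 1 take $n=M=1$, $x_1=1$ and $\mathbf a=-1$, so that $\zeta=v_1$. Let $v_1$ equal $\sigma\sqrt{(1-\epsilon)/\epsilon}$ with probability $\epsilon$, and $-\sigma\sqrt{\epsilon/(1-\epsilon)}$ otherwise. This noise has mean zero and variance $\sigma^2$. As $\epsilon\downarrow0$, the right side of (4.11) tends to $s/2>0$. No positive slack is therefore safe for all zero-mean laws of a given variance.

**Example 3: Hartigan's estimate lacks this robustness.** Take $n=M=1$, $x_1=1$, $K=[0,\infty)$, $w_*=0$ and $\sigma=1$. The posterior mean of [4, 5] is $y+\varphi(y)/\Phi(y)$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. Let the noise equal $\pm\epsilon^{-1/2}$ with probability $\epsilon/2$ each, and zero otherwise. As $\epsilon\downarrow0$, the risk of this estimate tends to $2/\pi+1/2$, which exceeds the least-squares risk of $1$. The center with $g(w)=w$ has risk exactly $(1+s)/2$ at $w_*=0$ under every symmetric law of unit variance.

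## 5. CONCLUSIONS

For fixed inputs, white symmetric noise and a feasible true parameter, an analytic center with a deterministic slack of at most one noise variance never has larger prediction risk than least squares. No larger universal constant is possible. The proof rests on a deterministic inequality that pairs each noise vector with its negative. The same inequality gives a filter that needs no knowledge of the noise level when the noise is spherical. Under the assumptions of Theorem 3, stopping slightly before the end of the central path is strictly better than reaching it. We have not settled whether the gradient-based slack of [1] enjoys a similar guarantee.

## 6. REFERENCES

[1] K. H. Afkhamie and Z.-Q. Luo, "Adaptive parameter estimation using interior point optimization techniques: Convergence analysis," in *Proceedings of ICASSP*, 1999.

[2] K. H. Afkhamie, Z.-Q. Luo, and K. M. Wong, "Adaptive linear filtering using interior point optimization techniques," *IEEE Transactions on Signal Processing*, vol. 48, pp. 1637–1648, 2000.

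[3] K. H. Afkhamie, Z.-Q. Luo, and K. M. Wong, "Interior point least squares estimation: Transient convergence analysis and application to MMSE decision-feedback equalization," *IEEE Transactions on Signal Processing*, vol. 49, 2001.

[4] J. A. Hartigan, "Uniform priors on convex sets improve risk," *Statistics and Probability Letters*, vol. 67, pp. 285–288, 2004.

[5] M. W. Katz, "Admissible and minimax estimates of parameters in truncated spaces," *Annals of Mathematical Statistics*, vol. 32, pp. 136–142, 1961.

[6] É. Marchand and W. E. Strawderman, "Improving on the minimum risk equivariant estimator for a location parameter which is constrained to an interval or a half-interval," *Annals of the Institute of Statistical Mathematics*, vol. 57, pp. 129–143, 2005.

[7] M. Jafari Jozani, É. Marchand, and W. E. Strawderman, "Estimation of a nonnegative location parameter with unknown scale," arXiv:1207.5097, 2012.

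[8] T. Wegel, G. Kur, and P. Rebeschini, "Sharp risk bounds for early-stopping in Gaussian linear regression," arXiv:2503.03426, 2025.

[9] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*. Philadelphia: SIAM, 1994.

[10] W. James and C. Stein, "Estimation with quadratic loss," in *Proceedings of the Fourth Berkeley Symposium*, vol. I, pp. 361–379, 1961.

[11] D. Cellier, D. Fourdrinier, and C. Robert, "Robust shrinkage estimators of the location parameter for elliptically symmetric distributions," *Journal of Multivariate Analysis*, vol. 29, pp. 39–52, 1989.

[12] A. Charras and C. van Eeden, "Bayes and admissibility properties of estimators in truncated parameter spaces," *Canadian Journal of Statistics*, vol. 19, pp. 121–134, 1991.

[13] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bulletin de la Société Mathématique de France*, vol. 93, pp. 273–299, 1965.
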